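# Adversarially Robust Kernel Regression: The Minimax Risk and the Cost of Attaining It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression when an adversary inspects the sample and replaces $q$ of the $n$ responses by arbitrary values. We ask what the best possible error is for a general kernel, and how much computation is needed to attain it.

We answer both questions. (i) Up to a factor $O(\log n)$, the minimax $L_2$ risk over a kernel ball is the clean minimax risk plus the square of an $L_1$–$L_2$ modulus of continuity. This holds for every bounded kernel when the design can be chosen. It also holds for every invariant kernel on a sphere, torus or cube under near-uniform sampling, with constants independent of the dimension and the spectrum. (ii) Attaining this rate costs $\exp(\widetilde\Theta(q^2/n))$ in the oracle model. We show how to make any linear smoother robust over any bounded symmetric convex class, coming within a factor $G$ of the rate in time $\exp(\widetilde O(1+q^2/(nG^2)))$. An unconditional oracle lower bound matches this exponent. A low-degree lower bound indicates that the barrier persists for the linear kernel with a fully known design.

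## 1 Introduction

Regression methods are often trained on responses supplied by parties who cannot be trusted. Moradi, Akbarinodehi and Maddah-Ali [1] studied this problem for a second-order Sobolev class on an interval. With $\varepsilon=q/n$, they gave the upper bound $n^{-4/5}+\varepsilon^{4/3}$ for the smoothing spline and the minimax lower bound $n^{-4/5}+\varepsilon^3$. Their message is that a classical, fast, linear method already withstands many corruptions.

The smoothing spline is kernel ridge regression for one particular kernel. Two general questions lie behind their work. What is the minimax risk for an arbitrary kernel? Can a fast method always attain it?

Our answers involve two quantities. The first, $\delta^2$, is the best clean risk bound of a linear smoother when its variance is measured by its most influential observation. The second, $\omega$, is the largest $L_2$ norm of a function in the class whose $L_1$ norm is at most $\varepsilon$. The contributions are as follows.

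- **A Robust Version of Every Linear Smoother (Theorem 1).** We construct a hierarchy of convex programs. Level $s$ runs in time $n^{O(s)}$, and level $s=q^2/n$ has risk $O((\delta^2+\omega^2)\log n)$. For comparison, enumerating the possible corrupted sets takes $\binom nq$ steps.

- **The Minimax Risk (Theorem 2 and Corollary 2).** For kernel balls, the minimax risk is the clean minimax risk plus $\omega^2$, up to $O(\log n)$. No assumption on the kernel beyond boundedness is needed if the design is chosen well. Some condition on the design is necessary (Section 4).

- **Computational Lower Bounds (Theorems 3 and 4).** The exponent in the running time of the hierarchy is optimal, up to logarithms, among all algorithms that access the class through a separation oracle. For the linear kernel we prove a lower bound against low-degree polynomials. It predicts that for $q=n^\beta$ with $5/6<\beta<1$, efficient estimators can be stuck at risk $\varepsilon$ when the minimax risk is $\varepsilon^2$, both up to logarithms.

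The table summarizes the upper bounds for $q=n^\beta$ with $1/2<\beta<1$, omitting logarithms. For $\beta\le1/2$, a clipped linear smoother already has risk $O(\delta^2\log n)$.

| Estimator | Running time | Risk |
|---|---|---|
| Clipped linear smoother | polynomial | $\delta^2n^{2\beta-1}$ |
| Level $1$ | polynomial | $\delta^2+\omega^2+\delta\omega\, n^{\beta-1/2}$ |
| Level $n^{2\beta-1}/G^2$ | $\exp(n^{2\beta-1}/G^2)$ | $G(\delta^2+\omega^2)$ |
| Level $n^{2\beta-1}$ | $\exp(n^{2\beta-1})$ | $\delta^2+\omega^2$ |

Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples, and Section 5 discusses earlier work. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and $|\cdot|$ is the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is an absolute constant unless stated otherwise. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. Throughout, $n\ge3$.

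## 2 Problem Formulation

Let $\mathcal F$ be a convex class of measurable functions $\mathcal X\to[-1,1]$ on a standard Borel space, with $\mathcal F=-\mathcal F$. The main example is a *kernel ball*: the unit ball of a separable reproducing kernel Hilbert space $\mathcal H$ whose kernel satisfies $k(x,x)\le1$.

The design points $X_1,\dots,X_n$ are independent with known laws $\mu_1,\dots,\mu_n$, and $\mu=\frac1n\sum_i\mu_i$. This covers fixed and i.i.d. designs. The clean responses are
$$Y_i=f(X_i)+\xi_i,\qquad f\in\mathcal F,$$
with independent standard Gaussian noise. The upper bounds use only that the noise is sub-Gaussian. We observe $(X_i,\widetilde Y_i)_{i\in[n]}$, where $\widetilde Y$ differs from $Y$ in at most $q$ coordinates. The number $q\in[n]$ is known, and the corrupted values are unrestricted.

Let $\nu$ be a probability measure on $\mathcal X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\nu)$, and $\|f\|_1=\int|f|\,d\mu$. As in [1], the adversary acts after seeing the sample:
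$$R_2(f,\hat f)=\mathbb E\Big[\sup_{\widetilde Y}\|\hat f-f\|^2\Big],\qquad R_q^*=\inf_{\hat f}\sup_{f\in\mathcal F}R_2(f,\hat f).$$
Expectations of suprema are outer expectations where necessary. The minimax risk without corruption is $R_0^*$. The modulus of continuity is
$$\omega=\sup\{\|f\|:\ f\in\mathcal F,\ \|f\|_1\le\varepsilon\},\qquad\varepsilon=q/n.\tag{1}$$

A *smoother* is a bounded measurable map $\varphi:\mathcal X\to L_2(\nu)$. It defines the linear estimator $\frac1n\sum_iY_i\varphi(X_i)$, whose mean is $\Phi f=\int\varphi f\,d\mu$. Put
$$b_\varphi=\sup_x\|\varphi(x)\|,\qquad\delta_\varphi^2=\sup_{f\in\mathcal F}\|f-\Phi f\|^2+\frac{b_\varphi^2}{n},\qquad\delta=\inf_\varphi\delta_\varphi.\tag{2}$$

Statements about running time refer to the *finite setting*. Here $\mathcal X$ has $\mathrm{poly}(n)$ points, and $\mu,\nu,\varphi$ are given with $\mathrm{poly}(n)$ bits. The class contains a ball of radius $2^{-\mathrm{poly}(n)}$ in its known linear span. It is accessed through a separation oracle, which either confirms that a queried function belongs to $\mathcal F$ or returns a separating hyperplane.

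## 3 Main Results

We first define the estimators. Let $T=1+\sqrt{6\log n}$ and $\eta=2T\varepsilon$, and let $\bar Y_i$ be $\widetilde Y_i$ clipped to $[-T,T]$. Given a smoother $\varphi$, set
$$p=\frac1n\sum_i\bar Y_i\varphi(X_i),\qquad K=\operatorname{conv}\{\pm\varphi(X_i):i\in[n]\}.$$
Let $U_s$ be the set of averages of $s$ of the vectors $\pm\varphi(X_i)$, with repetitions allowed. It has at most $(2n)^s$ elements. For each $u\in U_s$, choose a bounded function $w_u$ and a number $\Omega_u$, depending only on $u$, such that
$$\sup_{g\in\mathcal F}\Big|\langle u,g\rangle-\int w_ug\,d\mu\Big|+\varepsilon\|w_u\|_\infty\ \le\ \Omega_u\ \le\ 2\omega\|u\|.\tag{3}$$
By Lemma 1 in Appendix A, it suffices to nearly minimize the left side, which is convex in $w_u$. The value of $\omega$ need not be computed. Put $t_u=\frac1n\sum_iw_u(X_i)\bar Y_i$. The *level-$s$ estimator* $\hat f_s$ minimizes
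$$J(g)=\operatorname{dist}(p-g,\eta K)^2+\eta\max_{u\in U_s}\big(|t_u-\langle u,g\rangle|-6T\Omega_u\big)_+\tag{4}$$
over $g\in\mathcal F$, to within an additive error $\omega^2$.

**Theorem 1 (Upper Bound).** *For every smoother $\varphi$,*
$$\sup_{f\in\mathcal F}R_2(f,p)\lesssim(\delta_\varphi^2+\varepsilon^2b_\varphi^2)\log n.\tag{5}$$
*For every integer $1\le s\le q^2/n$,*
$$\sup_{f\in\mathcal F}R_2(f,\hat f_s)\lesssim\Big(\delta_\varphi^2+\omega^2+\frac{\omega\,\varepsilon b_\varphi}{\sqrt s}\Big)\log n.\tag{6}$$
*In the finite setting, $\hat f_s$ can be computed with $n^{O(s)}$ operations and oracle calls.*

The proof is in Appendix A, and the idea is as follows. For $q\ge\sqrt n$, any single functional $\langle u,f\rangle$ can be estimated robustly with error about $\omega\|u\|$. The corruption dominates the sampling error, so about $e^{q^2/n}$ functionals can be estimated simultaneously at no extra cost.

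This is usually far too few to cover $\mathcal F$. However, the smoother confines the error to a neighborhood of $2\eta K$, so only that set has to be covered. Maurey's sampling argument approximates its elements by multiples of elements of $U_s$, with error about $\varepsilon b_\varphi/\sqrt s$. At $s=q^2/n$ this is at most $\delta_\varphi$.

**Corollary 1 (Time and Risk).** *For every $q$, we have $R_q^*\lesssim(\delta^2+\omega^2)\log n$. In the finite setting, for every $G\ge1$, risk $O(G(\delta_\varphi^2+\omega^2)\log n)$ is attainable in time $n^{O(1+q^2/(nG^2))}$.*

*Proof.* We have $\varepsilon b_\varphi\le\delta_\varphi q/\sqrt n$. If $q<\sqrt n$, use (5). Otherwise use (6) with $s=\max\{1,\lfloor q^2/(nG^2)\rfloor\}$. ∎

The complementary bound is the standard two-point argument [5], adapted to this model in Appendix B.

**Theorem 2 (Minimax Lower Bound).** $R_q^*\ge\max\{R_0^*,\ \omega^2/7\}$.

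The two bounds match up to $\log n$ whenever $\delta^2\lesssim R_0^*+\omega^2$. For kernels, symmetry or a good choice of design guarantees this.

**Corollary 2 (Minimax Risk of Kernel Regression).** *Let $\mathcal F$ be a kernel ball.*

*(a) Suppose a compact group acts continuously and transitively on $\mathcal X$ and preserves $k$. Suppose $\mu$ and $\nu$ have densities in $[c,1/c]$ with respect to the invariant probability measure. Then, with constants depending only on $c$,*
$$R_0^*+\omega^2\ \lesssim\ R_q^*\ \lesssim\ (R_0^*+\omega^2)\log n.$$

*(b) For every $k$ and every $\nu$, with each infimum taken over all designs $(\mu_1,\dots,\mu_n)$,*
$$\inf R_0^*+\inf\omega^2\ \lesssim\ \inf R_q^*\ \lesssim\ (\inf R_0^*+\inf\omega^2)\log n.$$

Part (a) covers all stationary kernels on tori and all dot-product kernels on spheres and cubes. Part (b) shows that one design is nearly optimal for accuracy and robustness at the same time. The proof, in Appendix C, starts from a smoother with small average influence. It then equalizes the influence, by group averaging in (a) and by reweighting the design in (b).

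We next show that the running time in Corollary 1 cannot be improved in general.

**Theorem 3 (Oracle Lower Bound).** *Let $8\le G\le\min\{\sqrt{n/q},\,q/\sqrt n\}$. There are a fixed design with $\nu=\mu$, a smoother $\varphi$, and a family of classes with separation oracles such that:*

*(i) Every class in the family has $\delta_\varphi^2\lesssim\varepsilon/G$ and $\omega^2\asymp\varepsilon/G$. Hence $\varepsilon/G\lesssim R_q^*\lesssim(\varepsilon/G)\log n$.*

*(ii) Every randomized estimator that makes at most $\frac1{16}\exp\big(q^2/(4nG^2)\big)$ oracle calls has worst-case risk at least $\varepsilon/8$ on some class in the family.*

The proof is in Appendix D. Each class hides one function, made of a large part on $q$ observations and a faint part on the others. The adversary erases the large part. The faint part suffices for an estimator that knows the hidden direction, but it is too weak to guide the oracle queries.

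Thus, in the stated range and up to logarithms in $G$, coming within a factor $G$ of $\delta_\varphi^2+\omega^2$ costs $\exp(\widetilde\Theta(q^2/(nG^2)))$ oracle calls. The cost is due to the corruption. On clean data, the known smoother has risk $O(\varepsilon/G)$ without any calls.

The classes in Theorem 3 are not ellipsoids, and an explicit kernel matrix is more informative than an oracle. Our last result concerns the linear kernel. For a fixed design $x_1,\dots,x_n\in\mathbb R^d$, let $\mathcal X$ be the set of design points, let $\nu=\mu$, and let
$$\mathcal F=\{x\mapsto\theta^\top x:\ |\theta|\le1,\ \max_i|\theta^\top x_i|\le1\}.$$

**Theorem 4 (Low-Degree Lower Bound).** *Let $n\to\infty$ and $\log^4n\le G\le\min\{n/q,\,(q^2/n)^{1/4}\}$. There are two laws $\mathbb P,\mathbb Q$ of the design and observed responses, and a set $\mathcal D$ of designs with probability $1-o(1)$ under both, such that:*

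*(i) For every design in $\mathcal D$, we have $\delta+\omega\lesssim\varepsilon$. Hence $R_q^*\lesssim\varepsilon^2\log n$.*

*(ii) If an estimator has worst-case risk at most $G\varepsilon^2/\log^3n$ for every design in $\mathcal D$, then thresholding $\|\hat f\|$ distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.*

*(iii) Let $S$ be a polynomial of degree at most $q^2/(nG^4)$ in the design, whose coefficients are arbitrary square-integrable functions of the responses. Then*
$$(\mathbb E_{\mathbb P}S-\mathbb E_{\mathbb Q}S)^2\lesssim\operatorname{Var}_{\mathbb Q}(S)/\log n.$$

The proof is in Appendix E. The theorem is unconditional, but reading degree as the logarithm of running time is a heuristic [17] with known exceptions [18].

Under that heuristic, taking $G$ polylogarithmic gives the same exponent $q^2/n$ as Corollary 1. Taking $G=1/\varepsilon$ and $q=n^\beta$ with $5/6<\beta<1$ predicts that risk $\varepsilon/\log^3n$ requires time $\exp(n^{6\beta-5-o(1)})$. An added risk of order $\varepsilon\log n$ is trivial to achieve here, because least squares over $\mathcal F$ is a contraction of the clipped responses.

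**Remark 1 (Supremum norm).** The other metric of [1], $R_\infty$, uses the supremum norm in place of $\|\cdot\|$. It has no such barrier. Let $|\mathcal X|\le n$ and $q\ge\sqrt n$, and define $\omega_\infty$ by (1) with the supremum norm. The minimax value of $R_\infty$ lies between $\omega_\infty^2/7$ and $O(\omega_\infty^2\log n)$, and the upper bound is attained in polynomial time. See Appendix B.

## 4 Examples

**Periodic splines.** On the circle with uniform $\mu=\nu$, let the kernel have Fourier coefficients of order $(1+|j|)^{-2\alpha}$, where $\alpha>1/2$. Constants in this example depend on the kernel. If $\|f\|_1\le\varepsilon$, every Fourier coefficient of $f$ is at most $\varepsilon$. Hence $\omega^2\lesssim D\varepsilon^2+D^{-2\alpha}$ for each integer $D\ge1$. A small multiple of $\varepsilon$ times the Fejér kernel of order $D\asymp\varepsilon^{-2/(2\alpha+1)}$ attains this bound.

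With the classical clean rate, Corollary 2 gives the minimax risk $(1/n+\varepsilon^2)^{2\alpha/(2\alpha+1)}$, up to $\log n$. Fourier projection has $b_\varphi^2=2D+1$, so by (5) a clipped linear smoother already attains it. The case $\alpha=2$ is the periodic version of the class in [1].

**High-dimensional polynomial kernels.** On $\{\pm1\}^d$ with uniform $\mu=\nu$, let $k$ be a polynomial of degree $r$ in $x^\top x'$. Hypercontractivity gives $\|f\|\le e^r\|f\|_1$ [23, Theorem 9.22]. Hence $R_q^*\lesssim(R_0^*+e^{2r}\varepsilon^2)\log n$ for every $d$.

**An uneven design.** Let $n=q^3$, observe each point of $\mathcal X=[n]$ once, and let $\nu=\mu$. Take $k(x,x')=v(x)v(x')$, where $v=1$ on $[q]$ and $v=n^{-1/2}$ elsewhere. Least squares gives $R_0^*\le1/n$. Since $\|v\|_1\ge n^{-1/2}$ and $\|v\|^2\le2\varepsilon$, we have $\omega^2\le2n\varepsilon^3=2/n$.

If the adversary sets the first $q$ responses to zero, the laws under $\pm v$ have Kullback–Leibler divergence at most $2$. Le Cam's bound then gives $R_q^*\gtrsim\|v\|^2\ge n^{-2/3}$. So the formula $R_0^*+\omega^2$ can fail by a polynomial factor for an arbitrary design.

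## 5 Related Work

Besides [1], Zhao and Wan [2] obtain nearly minimax rates for Lipschitz regression under response corruption. Li and Neykov [3] treat star-shaped classes and also allow corrupted covariates. Their contamination term is $\varepsilon$ under finite-variance noise. It is $\varepsilon^2$, up to logarithms, when both the noise and the class are sub-Gaussian. Kernel balls generally lie between these two cases, and the modulus $\omega$ determines where. Unlike [1] and the first result of [3], we require sub-Gaussian noise.

The lower bound "clean risk plus modulus" is due to Chen, Gao and Ren [5] in Huber's model. In [4] they attain it for losses equivalent to total variation and ask about other losses. In our setting total variation corresponds to $L_1$, so Corollary 2 answers the analogous question for $L_2$ kernel regression.

The duality in Lemma 1 is standard in optimal recovery [6]. The estimator (4) is a variant of the polyhedral estimates of Juditsky and Nemirovski [7], which Bekri, Juditsky and Nemirovski [8] apply to sparse contamination. The sampling argument is Maurey's [9]. Lemma 2 is a version of the known near-optimality of linear estimators on ellipsoids; see [10]. The new step is to index the polyhedral tests by a sparsification of the adversary's effect on a smoother. This yields both the risk formula and the exponent $q^2/n$.

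For well-behaved designs, convex M-estimators are nearly optimal under response corruption [21]. Diakonikolas, Gao, Kane, Pensia and Xie [13] consider Gaussian designs with randomly located corruptions, and give evidence that a logarithmic improvement is computationally hard. The gaps here are polynomial in $n$. For barriers with corrupted covariates, see [19, 20].

Theorem 3 uses a convex body with a hidden direction, as in oracle lower bounds for approximating diameters [12]. Theorem 4 uses the moment-matching construction of [14] and a low-degree calculation of the kind used for planted sparse vectors [15]. Subexponential tradeoffs of a similar form are known for sparse PCA [16].

## 6 Conclusion

For kernel regression with a symmetric or well-chosen design, the robust minimax risk is the clean risk plus a squared modulus of continuity, up to $\log n$. A clipped linear smoother attains it for $q\le\sqrt n$. Beyond that point, a general oracle procedure needs time $\exp(\widetilde\Theta(q^2/n))$.

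For explicit kernels, our hardness result is limited to low-degree polynomials, and its dependence on $G$ does not match the upper bound. Closing this gap remains open, as does the regime where the noise is much smaller than the range of $f$.

## A Proof of Theorem 1

**Lemma 1.** *Let $\Lambda$ be a linear functional on $\operatorname{span}\mathcal F$ such that $|\Lambda f|\le c$ whenever $f\in\mathcal F$ and $\|f\|_1\le\varepsilon$. Then there is a bounded function $w$ with*
$$\sup_{f\in\mathcal F}\Big|\Lambda f-\int wf\,d\mu\Big|+\varepsilon\|w\|_\infty\le c.$$

*Proof.* Let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. Give $\operatorname{span}\mathcal F\times L_1(\mu)$ the seminorm $\max\{\|f\|_{\mathcal F},\|g\|_1/\varepsilon\}$. On the diagonal, the functional $(f,f)\mapsto\Lambda f$ has norm at most $c$. By Hahn–Banach it extends to $\Lambda_1f+\int wg\,d\mu$ with $w\in L_\infty(\mu)$ and
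$$\sup_{\mathcal F}|\Lambda_1|+\varepsilon\|w\|_{L_\infty(\mu)}\le c.$$
Choose a version of $w$ that is bounded everywhere by its essential supremum. ∎

If $\omega=0$, every $f\in\mathcal F$ has $\|f\|=0$, because $\|\varepsilon f\|_1\le\varepsilon$. Then (6) is trivial. Otherwise, Lemma 1 with $\Lambda=\langle u,\cdot\rangle$ and $c=\omega\|u\|$ gives (3). The factor $2$ in (3) permits a measurable choice of $w_u$ from a countable list, since $L_2(\nu)$ is separable.

**The smoother.** Write $b=b_\varphi$ and $e=\frac1n\sum_iY_i\varphi(X_i)-f$. Independence and $\mathbb EY_i^2\le2$ give $\mathbb E\|e\|^2\le2\delta_\varphi^2$.

Let $E_1$ be the event $\max_i|Y_i|\le T$. Its complement has probability at most $2n^{-2}$. On $E_1$, for every attack,
$$\frac1n\sum_i|\bar Y_i-Y_i|\le\eta,\qquad\text{so}\qquad p-f\in e+\eta K.\tag{7}$$
Hence $\|p-f\|\le\|e\|+\eta b$ on $E_1$.

Every $g\in\mathcal F$ satisfies $\|g\|\le\delta_\varphi+b\le2\sqrt n\,\delta_\varphi$, and always $\|p\|\le Tb$. An event of probability $O(n^{-2})$ therefore contributes $O(\delta_\varphi^2)$ to the risk of $p$ or of $\hat f_s$. This proves (5).

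**The tests.** Fix $s$ indices and signs, let $u$ be the corresponding average, and let $I$ be the set of indices used. Conditionally on $(X_i)_{i\in I}$, the function $w=w_u$ is fixed. The variables
$$Z_i=w(X_i)Y_i-\int wf\,d\mu_i,\qquad i\notin I,$$
are independent and centered, and they are sub-Gaussian with variance proxy $2\|w\|_\infty^2$. Since $s\le n\varepsilon^2$,
$$\Pr\Big(\Big|\frac1n\sum_{i\notin I}Z_i\Big|>2T\varepsilon\|w\|_\infty\Big)\le2e^{-nT^2\varepsilon^2}\le2n^{-6s}.$$
Let $E_2$ be the event that none of these $(2n)^s$ deviations occurs. Its complement has probability at most $2n^{-2}$.

On $E_1$, the terms with $i\in I$ contribute at most $(s/n)(T+1)\|w\|_\infty\le2T\varepsilon\|w\|_\infty$, because $s\le q$. By (7), the corruption contributes at most the same amount. Combining these bounds with (3), on $E_1\cap E_2$ and for every attack,
$$|t_u-\langle u,f\rangle|\le6T\Omega_u\qquad\text{for all }u\in U_s.\tag{8}$$

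**The error.** Work on $E_1\cap E_2$ and put $\Delta^2=\|e\|^2+\omega^2$. By (7) and (8), $J(f)\le\|e\|^2$, so $J(\hat f_s)\le\Delta^2$. Let $v=\hat f_s-f$. The first term of $J$ and (7) give
$$v=z+e',\qquad z\in2\eta K,\qquad\|e'\|\le2\Delta.$$
The second term of $J$, together with (8) and (3), gives
$$|\langle u,v\rangle|\le24T\omega\|u\|+\Delta^2/\eta\qquad\text{for all }u\in U_s.\tag{9}$$

Write $z/(2\eta)$ as the mean of a distribution on the vectors $\pm\varphi(X_i)$. Let $u$ be the average of $s$ independent draws from this distribution. Then $u\in U_s$ and
$$2\eta\,\mathbb E_uu=z,\qquad2\eta\,\mathbb E_u\|u\|\le\|z\|+2\eta b/\sqrt s.$$
Averaging (9) over $u$ yields
$$\|z\|^2=\langle z,v\rangle-\langle z,e'\rangle\le24T\omega\Big(\|z\|+\frac{2\eta b}{\sqrt s}\Big)+2\Delta^2+2\Delta\|z\|.$$
Solving this quadratic inequality gives
$$\|v\|^2\lesssim\Delta^2+T^2\omega^2+T^2\omega\varepsilon b/\sqrt s.$$
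The right side does not depend on the attack. Taking expectations proves (6).

**Computation.** The left side of (3) is convex in $w_u$, and evaluating it is a linear optimization over $\mathcal F$. The function $J$ is convex and can be evaluated in time $(2n)^s\mathrm{poly}(n)$. The slack allowed in (3) and in minimizing (4) permits finite precision. The ellipsoid method [11] therefore solves all these programs in time $n^{O(s)}$. ∎

## B Proof of Theorem 2

The bound $R_q^*\ge R_0^*$ holds because the adversary may do nothing.

Fix $f\in\mathcal F$ with $\|f\|_1\le\varepsilon$, and let $Z\sim N(0,I_n)$ be independent of the design. Couple $Z$ maximally, coordinate by coordinate, with clean responses $Y^+$ from $f/2$ and with clean responses $Y^-$ from $-f/2$.

We have $\mathrm{TV}(N(a,1),N(0,1))\le|a|/\sqrt{2\pi}$. So each of $Y^\pm$ differs from $Z$ in at most $n\|f\|_1/(2\sqrt{2\pi})\le q/5$ coordinates in expectation. By Markov's inequality, with probability at least $3/5$, $Z$ is an admissible corruption of both. Since $\|g-f/2\|^2+\|g+f/2\|^2\ge\|f\|^2/2$ for every $g$,
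$$R_2(f/2,\hat f)+R_2(-f/2,\hat f)\ge\tfrac3{10}\|f\|^2.$$
One of the two risks is therefore at least $\|f\|^2/7$. Take the supremum over $f$. ∎

**Proof of Remark 1.** The argument above applies to any norm, which gives the lower bound. For the upper bound, apply Lemma 1 to evaluation at $x$, with $c=\omega_\infty$, to obtain $w_x$. Estimate $f(x)$ by $\frac1n\sum_iw_x(X_i)\bar Y_i$, truncated at $\pm\sup_{g\in\mathcal F}g(x)$.

As in (8) with $s=1$, all errors are $O(T\omega_\infty)$ outside an event of probability $O(n^{-2})$. The truncation level is at most $\omega_\infty/\varepsilon\le n\omega_\infty$, so that event contributes $O(\omega_\infty^2)$. ∎

## C Proof of Corollary 2

Allow square-integrable maps $\varphi$, and replace the largest influence in (2) by the average influence:
$$\lambda^2=\inf_\varphi\Big\{\sup_{f\in\mathcal F}\|f-\Phi f\|^2+\frac1n\int\|\varphi\|^2d\mu\Big\}.$$

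**Lemma 2.** *For every kernel ball and every design, $\lambda^2\lesssim R_0^*$.*

*Proof.* For a finitely supported probability measure $\pi$ on $\mathcal F$, consider
$$\int\|f-\Phi f\|^2d\pi(f)+\frac1n\int\|\varphi\|^2d\mu.$$
This is affine in $\pi$, and convex and continuous in $\varphi$. Comparison with $\varphi=0$ lets us restrict to the weakly compact ball $\int\|\varphi\|^2d\mu\le n$. By the Kneser–Fan minimax theorem, some $\pi$ makes the expression at least $\lambda^2/2$ for all $\varphi$.

Let $\pi$ have atoms $f_j$ and weights $\pi_j$. Take the prior $f=\frac15\sum_j\sqrt{\pi_j}\,\gamma_jf_j$, with independent standard Gaussian $\gamma_j$. Markov's inequality for $\|f\|_{\mathcal H}^2$ gives $\Pr(f\notin\mathcal F)\le1/25$. Moreover, for every $\varphi$,
$$\mathbb E\|f-\Phi f\|^2+\frac1n\int\|\varphi\|^2d\mu\ge\lambda^2/50.\tag{10}$$

Given the design, the posterior mean has the form $\frac1n\sum_iY_i\psi_i$, where each $\psi_i\in L_2(\nu)$ depends only on the design. The total posterior variance is
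$$V=\mathbb E_f\Big\|f-\frac1n\sum_if(X_i)\psi_i\Big\|^2+\frac1{n^2}\sum_i\|\psi_i\|^2.$$
Let $I$ be uniform on $[n]$ and put $\varphi(x)=\mathbb E[\psi_I\mid X_I=x]$. Jensen's inequality and (10) give $\mathbb EV\ge\lambda^2/50$.

The centered posterior is a Gaussian vector $W$ with $\mathbb E\|W\|^2=V$ and $\mathbb E\|W\|^4\le3V^2$. For any estimator, Anderson's lemma and the Paley–Zygmund inequality give
$$\Pr(\|\hat f-f\|^2\ge V/2\mid X,Y)\ge1/12.$$
The event $f\notin\mathcal F$ is independent of the design. Hence the worst-case clean risk of $\hat f$ is at least
$$\mathbb E\big[\|\hat f-f\|^2\mathbf 1_{f\in\mathcal F}\big]\ge\big(\tfrac1{12}-\tfrac1{25}\big)\mathbb EV/2\gtrsim\lambda^2.\qquad∎$$

Both lower bounds in Corollary 2 follow from Theorem 2. We prove the upper bounds.

**(a)** Changing $\mu$ or $\nu$ by a density in $[c,1/c]$ changes $\delta$ and $\lambda$ by bounded factors. For $\mu$, absorb the density into $\varphi$; for $\nu$, the norms are equivalent. To show $\delta\lesssim\lambda$, we may therefore assume that both measures are invariant.

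For a group element $\gamma$, the map $(A_\gamma f)(x)=f(\gamma^{-1}x)$ is unitary on $L_2(\nu)$ and preserves $\mathcal F$. Given $\varphi$, define
$$\bar\varphi(x)=\int A_\gamma^{-1}\varphi(\gamma x)\,d\gamma,$$
using Haar probability measure. Its mean operator is $\int A_\gamma^{-1}\Phi A_\gamma\,d\gamma$. By convexity, its worst-case bias is at most that of $\varphi$. By transitivity, $\|\bar\varphi(x)\|^2\le\int\|\varphi\|^2d\mu$ for every $x$. Thus $\delta\le\lambda$ for the invariant measures. Lemma 2 and Corollary 1 finish the proof.

**(b)** Take any two designs, with average laws $\mu'$ and $\mu''$. Let $\varphi$ nearly attain $\lambda$ for the first, and put $a=\int\|\varphi\|\,d\mu'$. If $a=0$, use the second design with the zero smoother. Otherwise, sample i.i.d. from
$$d\mu=\tfrac12\big(d\mu''+a^{-1}\|\varphi\|\,d\mu'\big).$$
There is a smoother $\bar\varphi$ with $\bar\varphi\,d\mu=\varphi\,d\mu'$ and $\|\bar\varphi\|\le2a$. It has the same bias as $\varphi$, and $a^2\le\int\|\varphi\|^2d\mu'$. By Lemma 2, $\delta^2$ for the new design is at most a constant times $R_0^*$ for the first design.

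Since $\mu\ge\mu''/2$, the new modulus is at most twice that of the second design. Apply Corollary 1 and optimize the two designs separately. ∎

## D Proof of Theorem 3

**Construction.** Put
$$r=\sqrt{\varepsilon/G},\qquad\tau=\sqrt G\,\varepsilon,\qquad m=\lceil G/\varepsilon\rceil,\qquad N=\lfloor q/m\rfloor.$$
The assumptions give $\varepsilon\le\tau\le r\le1$, $m\le2G/\varepsilon\le q$, and $q/2\le Nm\le q\le n/2$.

The design has $N$ *head* points, each observed $m$ times, and $n-Nm$ *tail* points, each observed once. Write $f=f_H+f_T$ for the corresponding decomposition. Let $v$ take values $\pm1$ on the head and $\pm\tau$ on the tail. Define
$$B=\{f:\|f_H\|\le r,\ \|f_T\|\le\varepsilon\},\qquad\mathcal F_v=\operatorname{conv}(B\cup\{\pm v\})\cap[-1,1]^{\mathcal X}.$$

**Proof of (i).** Take $\varphi(x)=(n/m)\mathbf 1_{\{x\}}$ on the head and $\varphi=0$ on the tail. Then $\Phi f=f_H$, so the bias is at most $\tau$. Also $b_\varphi^2/n=1/m\le r^2$. Hence $\delta_\varphi^2\le2r^2$.

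Every $f\in\mathcal F_v$ has the form $av+z$ with $z\in B$, and then $\|f\|_1\ge|a|\tau/2-\varepsilon$. If $\|f\|_1\le\varepsilon$, it follows that $|a|\le4/\sqrt G$. Therefore
$$\|f\|\le\frac4{\sqrt G}(\sqrt\varepsilon+\tau)+r+\varepsilon\le10r.$$
The function $v_H/\sqrt G$ shows that $\omega\ge r/\sqrt2$. Corollary 1 and Theorem 2 give the bounds on $R_q^*$.

**The oracles.** Define a reference oracle, independent of $v$, as follows.

1. If the query $z$ is outside the cube, return a violated cube constraint.
2. Otherwise, if $z\in B$, confirm membership.
3. Otherwise, if $\|z_H\|>r$, return $\langle w,\cdot\rangle\le r$ with $w=z_H/\|z_H\|$.
4. Otherwise, return $\langle w,\cdot\rangle\le\varepsilon$ with $w=z_T/\|z_T\|$.

The answer is valid for $\mathcal F_v$ unless $v$ or $-v$ violates the returned inequality. Call such a query *revealing*. The oracle for $\mathcal F_v$ answers revealing queries in any valid way and agrees with the reference oracle on all others.

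**Proof of (ii).** Draw the signs of $v$ independently and uniformly, and let $f=v$. The adversary sets all head responses to zero. Let $y$ be the vector of tail responses, viewed as a function that vanishes on the head.

Given $y$, the signs of $v$ remain independent, and the head signs remain uniform. At a tail point,
$$|\mathbb E[v_i\mid y]|=\tau|\tanh(\tau y_i)|\le\tau^2|y_i|.$$
Since $\mathbb E\|y\|^2\le2$, the event $\|y\|\le4$ has probability at least $7/8$. On this event, $\|\mathbb E[v_T\mid y]\|\le4\tau^2\le4\varepsilon/G\le\varepsilon/2$.

Run the estimator against the reference oracle, stopping it if it exceeds its budget of calls. Given $y$ and the estimator's random seed, all its queries are fixed. Suppose $\|y\|\le4$. By Hoeffding's inequality, a query in case 3 is revealing with conditional probability at most
$$2\exp\Big(-\frac{r^2n}{2m}\Big)\le2\exp\Big(-\frac{q^2}{4nG^2}\Big).$$
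A query in case 4 is revealing only if $\langle w,v\rangle$ deviates from its conditional mean by $\varepsilon/2$. This has conditional probability at most $2\exp(-n/(8G))$, which is at most the same bound.

By a union bound, with probability at least $3/4$ no query is revealing. In that case the true run and the reference run coincide.

The output $g$ of the reference run is independent of $v_H$. By the symmetry $v_H\mapsto-v_H$, we have $\|g_H-v_H\|\ge\|v_H\|$ with probability at least $1/2$. So with probability at least $1/4$, the true output has squared error at least $\|v_H\|^2\ge\varepsilon/2$. The risk averaged over $v$ is at least $\varepsilon/8$. ∎

## E Proof of Theorem 4

**Construction.** Put
$$\ell=\log n,\qquad d=\lceil q^2/n\rceil,\qquad N=\lceil dG^2/\ell\rceil,\qquad m=\lfloor n/N\rfloor.$$
For large $n$, the assumptions give $d\ge G^4\ge\ell^{16}$, $N/d\to\infty$, $N\le n$ and $Nm\ge n/2$.

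The design consists of $z_1,\dots,z_N\in\mathbb R^d$, each repeated $m$ times. The remaining points are at the origin and have standard Gaussian responses. Under $\mathbb Q$, the $z_j$ and all responses are independent standard Gaussians.

To define $\mathbb P$, let $U$ be uniform on $[-1,1]$ and put $a=\sqrt{2/(1-1/G)}\le2$. The functions $U$ and $U^3$ are linearly independent. Hence there is an odd polynomial $r$ of degree at most three with
$$\mathbb E[Ur(U)]=-\frac23,\qquad\mathbb E[U^3r(U)]=-\frac{2a^2}{5G},\qquad\sup_{[-1,1]}|r|\le C_0,$$
where $C_0\ge2$ is an absolute constant. Put $\rho=1/(2C_0\sqrt{G\ell})$. Choosing the branch independently of $U$, define
$$(t,h)=\begin{cases}(aU,\ \rho aU)&\text{with probability }1-1/G,\\(\sqrt G\,U,\ \rho\sqrt G\,r(U))&\text{with probability }1/G.\end{cases}$$
The pairs $(t,h)$ and $(-t,-h)$ have the same law, and direct calculation gives
$$\mathbb Et^2=1,\qquad\mathbb E[th]=\mathbb E[t^3h]=0.\tag{11}$$
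Let $\psi$ denote clipping to $[-2\sqrt\ell,2\sqrt\ell]$, so that $|h\psi|\le1$.

Under $\mathbb P$, draw $u$ uniformly from the unit sphere. For each $j$ independently, draw $(t_j,h_j)$ and $\Gamma_j\sim N(0,I_d)$, and set
$$z_j=t_ju+(I-uu^\top)\Gamma_j.$$
The vector $y$ of the $m$ responses at $z_j$ has density
$$1+h_j\psi(\bar y),\qquad\bar y=m^{-1/2}\sum_{i=1}^my_i,\tag{12}$$
with respect to $N(0,I_m)$.

**Proof of (i).** Let $\mathcal D$ be the set of designs for which $\max_j|z_j|^2\le3d$ and, for all $\theta$,
$$\frac1N\sum_j|\theta^\top z_j|\ge c|\theta|,\qquad\frac1N\sum_j(\theta^\top z_j)^2\le C|\theta|^2,\tag{13}$$
with suitable absolute constants $c,C>0$.

Condition on $u$. The $z_j$ are then i.i.d. and isotropic. Since $\mathbb E|t|\ge1/2$, Jensen's inequality gives
$$\mathbb E|\theta^\top z_j|\ge\max\big\{\tfrac12|\theta^\top u|,\ \sqrt{2/\pi}\,|(I-uu^\top)\theta|\big\}\gtrsim|\theta|.$$
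By symmetrization and contraction, the expected uniform deviation of the first average in (13), over $|\theta|\le1$, is at most $4\sqrt{d/N}=o(1)$.

Next, $\mathbb Et^4\lesssim G=o(N)$, so $\sum_jt_j^2\le2N$ with probability $1-o(1)$. With probability $1-o(1)$, the Gaussian matrix with rows $\Gamma_j$ has operator norm at most $3\sqrt N$, and $\max_j|\Gamma_j|^2\le2d$. Also $t_j^2\le G\le d$. These facts give $\mathbb P(\mathcal D)=1-o(1)$. The same argument applies under $\mathbb Q$.

On $\mathcal D$, every linear function satisfies $\|f\|\lesssim\|f\|_1$, so $\omega\lesssim\varepsilon$. Let $\Sigma=\int xx^\top d\mu$. The least squares smoother $\varphi(x)(x')=x^\top\Sigma^{-1}x'$ has no bias, and $\|\varphi(x)\|^2=x^\top\Sigma^{-1}x\lesssim d$. Hence $\delta^2\lesssim d/n\lesssim\varepsilon^2$.

**Proof of (ii).** We show that the responses under $\mathbb P$ are, with high probability, an admissible corruption of clean responses.

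**Lemma 3.** *Suppose two laws on $\mathbb R^m$ have square-integrable densities $L_1,L_2$ with respect to $\gamma=N(0,I_m)$. Then they have a coupling whose expected Hamming distance is at most $\sqrt{m/2}\,\|L_1-L_2\|_{L_2(\gamma)}$.*

*Proof.* The Hamming metric is lower semicontinuous. By Kantorovich–Rubinstein duality [22, Theorem 1.14], the optimal cost is the supremum of $\int F(L_1-L_2)\,d\gamma$ over measurable $F$ that are $1$-Lipschitz in this metric. The Efron–Stein inequality gives $\operatorname{Var}_\gamma F\le m/2$. Since $L_1-L_2$ has mean zero, Cauchy–Schwarz finishes the proof. ∎

Condition on $u$, the design and all $(t_j,h_j)$. Let $f(x)=\rho\,u^\top x/\sqrt m$. This function belongs to $\mathcal F$, because $|\rho t_j|\le1$.

Write $\vartheta=\rho t_j$. The clean responses at $z_j$ have density $e^{\vartheta\bar y-\vartheta^2/2}$ with respect to $\gamma$, and
$$\|e^{\vartheta\bar y-\vartheta^2/2}-1-\vartheta\bar y\|_{L_2(\gamma)}^2=e^{\vartheta^2}-1-\vartheta^2\le\vartheta^4.$$
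Also $\|\bar y-\psi(\bar y)\|_{L_2(\gamma)}\lesssim1/n$.

In the first branch $h_j=\vartheta$, so the clean density is within $O(\rho^2+\rho/n)$ of (12) in $L_2(\gamma)$. In the second branch it is within $O(\rho\sqrt G)$. The average over the branches is $O(\rho/\sqrt G)$. By Lemma 3, the clean and observed responses can be coupled so that the expected number of differences, averaged over the conditioning, is at most a constant times
$$\frac{N\sqrt m\,\rho}{\sqrt G}\le\frac{\sqrt{nN}\,\rho}{\sqrt G}\lesssim\frac q\ell.$$
So there are at most $q$ differences with probability $1-O(1/\ell)$.

On $\mathcal D$, we have $\|f\|^2\asymp\rho^2/m\asymp G\varepsilon^2/\ell^2$. Under $\mathbb Q$, the responses are clean responses from the zero function. The assumed risk is smaller than $G\varepsilon^2/\ell^2$ by a factor $\ell$. By Markov's inequality, comparing $\|\hat f\|^2$ with a sufficiently small constant times $G\varepsilon^2/\ell^2$ has error probability $o(1)$ under both laws.

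**Proof of (iii).** Since $\mathbb Eh=0$, the full response vector $\widetilde Y$ is standard Gaussian under both laws. Under $\mathbb P$ it is independent of $u$.

Let $D=\lfloor q^2/(nG^4)\rfloor$. Expand $S=\sum_{|\alpha|\le D}S_\alpha(\widetilde Y)H_\alpha(z_1,\dots,z_N)$ in orthonormal Hermite polynomials. The term $\alpha=0$ has the same mean under both laws. Cauchy–Schwarz therefore gives
$$(\mathbb E_{\mathbb P}S-\mathbb E_{\mathbb Q}S)^2\le W\operatorname{Var}_{\mathbb Q}(S),\qquad W=\sum_{1\le|\alpha|\le D}\mathbb E\big[(\mathbb E_{\mathbb P}[H_\alpha\mid\widetilde Y])^2\big].$$

For the univariate orthonormal Hermite polynomials $H_i$, define
$$c_i(\bar y)=\mathbb E_{t,h}\big[H_i(t)(1+h\psi(\bar y))\big],\qquad A(x)=\sum_{i\ge0}\mathbb E[c_i(\bar y)^2]\,x^i,$$
where $\bar y$ is standard Gaussian. By (12), $c_i$ is the conditional mean of $H_i(t_j)$ given the responses at $z_j$.

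For one vector $z=tu+(I-uu^\top)\Gamma$, the Hermite generating function gives
$$\mathbb E_\Gamma H_\alpha(z)=H_{|\alpha|}(t)\sqrt{|\alpha|!/\alpha!}\;u^\alpha.$$
Also $\sum_{|\alpha|=i}(i!/\alpha!)u^\alpha u'^\alpha=(u^\top u')^i$. Introduce an independent copy $u'$ of $u$ and use independence across the $N$ groups. This yields
$$W=\sum_{j=1}^D\mathbb E(u^\top u')^j\cdot[x^j]A(x)^N,\tag{14}$$
where $[x^j]$ extracts the coefficient of $x^j$.

Symmetry and (11) give $c_0=1$ and $c_1=c_2=c_3=0$. The three-term recurrence gives $|H_i(t)|\le(1+|t|)^i$. Hence $|c_i|\le4\cdot3^iG^{i/2-1}$ for $i\ge4$, and
$$A(x)\le1+CG^2x^4\qquad\text{for }0\le x\le1/(18G).$$

The terms $j\le3$ in (14) vanish. For $4\le j\le D$, take $x=(j/(NG^2))^{1/4}$. This is at most $\ell^{1/4}/G^2$, which is below $1/(18G)$ for large $n$. Since $A$ has nonnegative coefficients,
$$[x^j]A(x)^N\le x^{-j}A(x)^N\le e^{Cj}(NG^2/j)^{j/4}.$$
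Finally, $0\le\mathbb E(u^\top u')^j\le(j/d)^{j/2}$. Using $j\le d/G^4$ and $N\le2dG^2/\ell$, we obtain
$$W\le\sum_{j=4}^D\Big(\frac{C'jNG^2}{d^2}\Big)^{j/4}\le\sum_{j\ge4}\Big(\frac{2C'}\ell\Big)^{j/4}\lesssim\frac1\ell.\qquad∎$$
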